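# A Short Proof of Boosting in the PAExact Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty proved that a polynomial time PAC-learner with constant error and sample size $V$ yields a polynomial time learner that, after $d$ equivalence queries with deterministic hypotheses and random counterexamples, has error
$$\eta=2^{-\tilde\Omega\left((d/V)^{1/3}\right)}.$$
We give a short proof of this theorem, with the same logarithmic factors and the same confidence. Our booster is Bshouty's without its filter on counterexamples and without its stopping rules. Its analysis is one linear recurrence and a union bound.

The recurrence also shows that some counterexamples can be reused, which improves the exponent from $1/3$ to $1/2$. We end with a counting proof of the accompanying lower bound.

## 1 Introduction

In the Probably Almost Exact (PAExact) model of Bshouty, Jackson and Tamon [BJT02], the learner proposes a hypothesis and receives a random point on which it is wrong. The goal is negligible error. Bshouty and Gavinsky [BG02] showed that every PAC-learnable class is learnable in this model, and reached exponentially small error with randomized hypotheses. Bshouty [B] reached it with deterministic hypotheses. His main theorem says that a PAC-learner with error $\frac12-\gamma$ and sample size $V_0$ can be boosted to error $\eta$ and confidence $1-\delta$ using
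$$O\left(w\log\frac1\delta+\frac{V_0w}{\gamma^2}\log^2\frac{V_0w}{\gamma^2}\right)\ \text{ queries, where }\ w=\frac{\log^3(1/\eta)}{(\log\log(1/\eta))^2}.$$

In this paper we prove that theorem with the following procedure. To improve a hypothesis $g$, start from its negation $H=\bar g$. Repeatedly learn a hypothesis $h$ from an even mixture of counterexamples to $g$ and to $H$, and replace $H$ by the majority of $g$, $H$ and $h$. For a small $\varepsilon$, each step satisfies
$$\operatorname{err}(H_{\rm new})\le\tfrac14\operatorname{err}(g)+\varepsilon\operatorname{err}(H).$$
Hence the error of $H$ soon falls to about a third of the error of $g$, or lower.

Section 2 fixes the models, and Section 3 compares our argument with earlier ones. Section 4 contains the proof of the main theorem. Sections 5 and 6 are supplements: the first improves the exponent and the second proves the lower bound. Section 7 lists open problems.

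## 2 Learning Models and Definitions

The teacher holds a target $f:X\to\{0,1\}$ from a known class $C$ and a distribution $D$ on $X$. "Polynomial" always allows polynomial dependence on the problem size $I_f$. Hypotheses are deterministic circuits unless we say otherwise, and $\log$ is to base 2. For a hypothesis $h$ put
$$E(h)=\{x: h(x)\ne f(x)\},\qquad \operatorname{err}(h)=D(E(h)),$$
and let $D_h$ be $D$ conditioned on $E(h)$.

**Equivalence Query according to $D$** [B97]. The answer to $\mathrm{EQ}_D(h)$ is $(x,f(x))$ for a fresh point $x$ drawn from $D_h$, or "YES" if $\operatorname{err}(h)=0$.

On "YES" our algorithms stop and output $h$. This can only help them, so in proving upper bounds we pretend that the teacher answers from $D_h:=D$ instead. With this convention, for every $h$ and every event $A$,
$$D(E(h)\cap A)=\operatorname{err}(h)\,D_h(A).\tag{1}$$

**PAC** [V84]. A PAC-learner $\mathcal A(\varepsilon,\delta)$ receives $m_{\mathcal A}(\varepsilon,\delta)$ independent examples of $f$ from an arbitrary distribution. With probability at least $1-\delta$ its output has error at most $\varepsilon$ under that distribution. A *weak learner with parameters $(V_0,\gamma,\lambda)$*, where $V_0\ge1$ and $0<\gamma<\frac12$, is a polynomial time algorithm that in the same way reaches error $\frac12-\gamma$ with probability at least $\lambda$ from $V_0$ examples.

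**PAExact and PExact** [BJT02, B97]. The learner asks queries $\mathrm{EQ}_D$ and, with probability at least $1-\delta$, outputs a hypothesis of error at most $\eta$. In the PAExact model $\eta$ is negligible, and in the PExact model $\eta=0$.

**Probabilistic Prediction (PP)** [HLW94]. The learner predicts the labels of a stream of independent points from $D$ and pays only for mistakes. Predicting with $h$ until the next mistake simulates $\mathrm{EQ}_D(h)$. So each of our upper bounds on queries is also an upper bound on mistakes in this model.

For a weak learner we write $K=V_0/\gamma^2$.¹ Like [B], we pass from weak to ordinary PAC-learning by Freund's theorem, which does not involve equivalence queries.

**Fact 1** ([F95, Corollary 3.3]). *A weak learner with parameters $(V_0,\gamma,\lambda)$ yields a PAC-learner $\mathcal A$ with*
$$m_{\mathcal A}(\varepsilon,\delta)=O\left(\frac1\varepsilon\log\frac1\delta+\frac K\varepsilon\log^2\frac K\varepsilon\right)$$
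*that runs in time polynomial in $m_{\mathcal A}(\varepsilon,\delta)$ and $1/\lambda$.*

¹ If the weak learner tosses its own coins, take $K=(V_0+\log(1/\lambda))/\gamma^2$. Section 5 recalls the proof of Fact 1 in a form that covers this case. The extra term is immaterial for constant $\lambda$. It is not mentioned in [B], but some such term is necessary: guessing a random function on $n$ points is a weak learner with $V_0=1$ and $\lambda=2^{-n}$.

## 3 Previous and New Results

### 3.1 PAC and PAExact

The two boosters of [BG02] build on those of Schapire [S90] and of Mansour and McAllester [MA00]. The first has quasi-polynomially small error. The second has exponentially small error but queries randomized hypotheses.

The closest work is [B]. We take three things from it: the rule that overrules $g$ only where all new hypotheses disagree with it, the fair coin that chooses between two queries, and the outer loop with essentially its parameters. Taking a majority of three hypotheses trained on one another's errors goes back to [S90].

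The booster of [B] accepts a counterexample only if it lies where $g$ and $H$ disagree. This filter may reject nearly everything, so the algorithm needs query budgets and two early exits. The analysis tracks three sequences of probabilities through four claims, justifies the exits by a Chernoff bound, and then treats three ways of terminating.

Our observation is that the filter is unnecessary. The points it rejects are common errors of $g$ and $H$, and their total weight is at most $\operatorname{err}(g)/4$. Accepting them only changes the final guarantee from a quarter of $\operatorname{err}(g)$ to a third. Without the filter there are no budgets, exits or concentration bounds, and the only quantity to follow is $\operatorname{err}(H)$.

Głuch and Urbanke [GU21] later gave a different booster that uses $V_C\cdot\mathrm{polylog}(1/\eta)$ queries for classes of VC-dimension $V_C$. It also trains on unfiltered counterexamples to several hypotheses. It keeps a clipped vote, asks separate queries for each value of the vote, and is analysed by following the weight at every value. Its polylogarithmic factor is larger than that of [B].

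Exact identification from random counterexamples is studied in [AD17, BL+26]. The bounds there depend on $\log|C|$ or on the Littlestone dimension, both of which can be infinite for a PAC-learnable class.

### 3.2 Error Rate and Lower Bound

Theorems 1–3 and Corollary 1 below recover the statements with the same numbers in [B]. Theorem 4 replaces $w$ by $\log^2(1/\eta)$, and so gives error $2^{-\tilde\Omega((d/K)^{1/2})}$. To our knowledge this bound is new. It narrows the gap in the first open problem of [B] but does not close it. Theorem 5 is the lower bound of [B], with other constants and another proof.

## 4 The Simplified Booster

Subsection 4.1 shows how to divide the error of a hypothesis by about three. Subsection 4.2 iterates this step and counts the queries.

### 4.1 Refining the Hypothesis

Given hypotheses $g,h_1,\dots,h_k$, define
$$H_0=\bar g,\qquad H_j=\operatorname{Maj}(g,H_{j-1},h_j).$$
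By induction, $H_j(x)\neq g(x)$ exactly when all of $h_1(x),\dots,h_j(x)$ differ from $g(x)$.

**Lemma 1.** *Let $0<\varepsilon\le\frac14$, and suppose that*

*(a) $D\big(E(g)\cap\bigcup_{i=1}^kE(h_i)\big)\le\frac14\operatorname{err}(g)$, and*

*(b) $D\big(E(H_{j-1})\cap E(h_j)\big)\le\varepsilon\operatorname{err}(H_{j-1})$ for $j=1,\dots,k$.*

*Then $\operatorname{err}(H_k)\le\frac13\operatorname{err}(g)+\varepsilon^k$.*

**Proof.** Let $H_j$ be wrong at $x$. If $g$ is also wrong at $x$, then $H_j(x)=g(x)$, so some $h_i$ agrees with $g$ there and $x$ lies in the set in (a). If $g$ is right at $x$, then the other two voters $H_{j-1}$ and $h_j$ are wrong, and $x$ lies in the set in (b). Hence
$$\operatorname{err}(H_j)\le\tfrac14\operatorname{err}(g)+\varepsilon\operatorname{err}(H_{j-1}).$$
Iterate from $\operatorname{err}(H_0)\le1$ and use $\frac14(1+\varepsilon+\varepsilon^2+\cdots)\le\frac13$. $\square$

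The procedure in Figure 1 obtains such hypotheses from any PAC-learner $\mathcal A$.

> **Refine**$(g,k,\beta)$
> 1. Set $\varepsilon\leftarrow1/(4k)$ and $H_0\leftarrow\bar g$.
> 2. For $j=1,\dots,k$:
>    - Run $\mathcal A(\varepsilon/2,\beta)$ to get $h_j$. Supply each example by asking $\mathrm{EQ}_D(g)$ or $\mathrm{EQ}_D(H_{j-1})$, according to a fresh fair coin.
>    - Set $H_j\leftarrow\operatorname{Maj}(g,H_{j-1},h_j)$.
> 3. Return $H_k$.

*Figure 1: One refinement of $g$.*

**Lemma 2.** *With probability at least $1-k\beta$, the output of* **Refine**$(g,k,\beta)$ *has error at most $\frac13\operatorname{err}(g)+(4k)^{-k}$.*

**Proof.** Given the past, the examples in round $j$ are independent draws from $\frac12(D_g+D_{H_{j-1}})$. So with probability at least $1-\beta$, the error of $h_j$ is at most $\varepsilon/2$ under this mixture, and therefore at most $\varepsilon$ under each of $D_g$ and $D_{H_{j-1}}$. Suppose this happens in all $k$ rounds. By (1), the bounds under $D_{H_{j-1}}$ give (b). The bounds under $D_g$ add up to $k\varepsilon=\frac14$ and give (a). Now apply Lemma 1. $\square$

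### 4.2 The Algorithm and its Analysis

From now on $0<\eta\le\frac14$, $0<\delta\le\frac12$, and
$$\ell=\log\frac1\eta,\qquad L=\lceil\ell\rceil,\qquad w=\frac{\ell^3}{\log^2\ell}.$$

> **Boost**$(\eta,\delta)$
> 1. Set $k\leftarrow\lceil2\ell/\log\ell\rceil$, and let $g$ be the constant $0$.
> 2. Repeat $L$ times: $g\leftarrow$ **Refine**$(g,k,\delta/(kL))$.
> 3. Output $g$.

*Figure 2: The booster.*

**Theorem 1 (Correctness).** *With probability at least $1-\delta$, the output of* **Boost**$(\eta,\delta)$ *has error less than $\eta$.*

**Proof.** Since $k\ge2\ell/\log\ell\ge\sqrt\ell$, we have $k\log k\ge\ell$, and so $(4k)^{-k}\le\eta/4$. Let $p_t$ be the error of $g$ after $t$ refinements. By Lemma 2, with probability at least $1-\delta$ we have $p_t\le p_{t-1}/3+\eta/4$ for all $t\le L$. As $L\ge\ell\ge2$, this gives
$$p_L\le3^{-L}+\tfrac38\eta\le\tfrac49\eta+\tfrac38\eta<\eta.\qquad\square$$

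**Theorem 2 (Efficiency).** **Boost**$(\eta,\delta)$ *asks at most*
$$kL\cdot m_{\mathcal A}\left(\frac1{8k},\frac\delta{kL}\right)$$
*queries, all with deterministic hypotheses. Here $k\le3\ell/\log\ell$ and $kL\le6\ell^2/\log\ell$. If $\mathcal A$ runs in polynomial time, then* **Boost** *runs in time polynomial in $\ell$ and $\log(1/\delta)$.*

**Proof.** There are $kL$ runs of $\mathcal A$, and each example costs one query. All the hypotheses are gates of a single circuit. Each run adds to this circuit one output of $\mathcal A$ and $O(1)$ further gates. $\square$

It remains to substitute parameters.

**Theorem 3.** *If $C$ has a weak learner with parameters $(V_0,\gamma,\lambda)$, then $C$ is PAExact-learnable to error less than $\eta$, with confidence $1-\delta$, using*
$$d(\delta,\eta)=O\left(w\log\frac1\delta+Kw\log^2(Kw)\right)$$
*queries with deterministic hypotheses, in time polynomial in $d(\delta,\eta)$ and $1/\lambda$. If $X$ is countable and every nonzero $D(x)$ is at least $\eta$, the algorithm PExact-learns $C$.*

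**Proof.** By Fact 1, the count in Theorem 2 is
$$O\Big(k^2L\big(\log(kL/\delta)+K\log^2(Kk)\big)\Big),$$
and $k^2L=O(w)$. Under the last assumption, an error less than $\eta$ is zero. $\square$

Solving for $\eta$ gives the main result of [B].

**Corollary 1.** *There are absolute constants $c,u_0>0$ with the following property. Suppose $C$ has a weak learner as above, $d\ge2$, and $u=d/(K\log^2d)\ge u_0$. Then, in time polynomial in $d$ and $1/\lambda$ and with at most $d$ queries (or $d$ mistakes, in the PP model), one obtains a deterministic hypothesis that with probability at least $1-d^{-K\log d}$ has error at most*
$$\eta=2^{-c\,u^{1/3}\log^{2/3}u}.$$
*If also $d\ge K^\alpha$ for a constant $\alpha>1$, then $\eta\le2^{-c_\alpha(d/K)^{1/3}}$ for some $c_\alpha>0$.*² *For $K=O(V_C)$ this is $2^{-\Omega((d/V_C)^{1/3})}$.*

**Proof.** Apply Theorem 3 with this $\eta$ and with $\log(1/\delta)=K\log^2d$. Choose $c$ small and then $u_0$ large. Then $\ell\ge u^{1/3}\ge2$, so $w\le9c^3u$ and $Kw\le d$. The number of queries is therefore $O(Kw\log^2d)=O(c^3d)$, which is at most $d$. If $d\ge K^\alpha$, then $u\ge\max(u_0,\,d^{1-1/\alpha}/\log^2d)$. So $\log u=\Omega_\alpha(\log d)$, and the logarithms in the exponent cancel. $\square$

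² In [B] the corresponding condition is printed with $V_0/\gamma$, where the calculation given there requires $V_0/\gamma^2$.

## 5 Reusing Counterexamples

In Lemma 1 only condition (a) calls for accuracy of order $1/k$. That condition concerns the distribution $D_g$, which is the same in all $k$ rounds. In this section one sample from $D_g$ serves for all the rounds.

**Theorem 4.** *Theorem 3 holds with*
$$d(\delta,\eta)=O\left(\ell^2\log\frac1\delta+K\ell^2\log^2(K\ell)\right).$$
*Consequently the error in Corollary 1 can be taken to be $2^{-c\sqrt u}$.*

We need the sample compression property [LW86] that underlies Fact 1. It is due to Freund [F95], and we recall a proof after that of the theorem.

**Lemma 3.** *For every integer $M\ge K$ there are $s=O(K\log^2M)$ and a randomized procedure* **Fit**, *with running time polynomial in $M$ and $1/\lambda$, such that:*

1. *On any sequence $S$ of $M$ examples of $f$,* **Fit** *fails with probability at most $2^{-M}$, and otherwise returns a hypothesis consistent with $S$.*
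2. *For each setting of its coins there is a family of at most $2^s$ maps $\rho$, each reading at most $s$ fixed positions of $S$, such that the returned hypothesis is always one of the $\rho(S)$.*

**Proof of Theorem 4.** Let
$$k=L,\qquad m=\big\lceil c_1\big(K\log^2(KL)+\log(1/\delta)\big)\big\rceil,\qquad M=(k+1)m.$$
For a large enough constant $c_1$ we have $m\ge10s$ and $3L^22^{-m/4}\le\delta$. The first inequality gives
$$q:=2^s(3/4)^{m-s}\le2^{-m/4}.$$

Change **Refine** as follows. First collect a sequence $S_0$ of $km$ answers to $\mathrm{EQ}_D(g)$. In round $j$, collect a sequence $S_j$ of $m$ answers to $\mathrm{EQ}_D(H_{j-1})$ and let $h_j=\mathbf{Fit}(S_0,S_j)$. Abort if **Fit** fails. The $L$ refinements use $2L^2m$ queries, as claimed. We check the conditions of Lemma 1 with $\varepsilon=\frac14$, fixing $g$ and the coins of **Fit**.

For (b), condition on everything before round $j$. For a fixed map $\rho$, at least $m-s$ entries of $S_j$ are independent of $\rho(S_0,S_j)$. So this hypothesis is consistent with $S_j$ and yet violates (b) with probability at most $(3/4)^{m-s}$. Summing over $\rho$ gives at most $q$.

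For (a) we must allow for the dependence of the later queries on $S_0$. Let the teacher produce $S_j$ by scanning a separate stream of independent points from $D$ for errors of $H_{j-1}$, and fix these $k$ streams. For a fixed tuple $(\rho_1,\dots,\rho_k)$, consider the run that sets $h_j=\rho_j(S_0,S_j)$ in every round. The actual run is one of these at most $2^{ks}$ runs.

Each such run reads at most $ks$ entries of $S_0$, and the other entries are independent of $h_1,\dots,h_k$. If (a) fails, then $\bigcup_iE(h_i)$ has $D_g$-weight more than $\frac14$. If every $h_i$ is consistent with $S_0$, this union contains no entry of $S_0$. Both happen with probability at most $(3/4)^{k(m-s)}$. Summing over tuples gives at most $q^k$.

Thus, except with probability $L(k2^{-M}+kq+q^k)\le3L^22^{-m/4}\le\delta$, Lemma 1 applies to every refinement. Since $4^{-k}\le\eta/4$, the recurrence in the proof of Theorem 1 gives error less than $\eta$. For the last assertion take $\ell=c\sqrt u$ and $\log(1/\delta)=K\log^2d$. The number of queries is then $O(c^2d)$, which is at most $d$ for small $c$. $\square$

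**Proof of Lemma 3.** We use multiplicative weights as in [FS97]. Give each example weight 1 and perform $T=\lceil\gamma^{-2}\ln M\rceil$ rounds. In each round, run the weak learner on $V_0$ examples drawn from $S$ in proportion to their weights, and repeat until its weighted error is at most $\frac12-\gamma$. Fail if $N=\lceil(M+T)/\lambda\rceil$ attempts do not suffice. Then multiply the weights of the misclassified examples by $1+2\gamma$, and the others by $1-2\gamma$. After the last round, return the majority of the $T$ accepted hypotheses.

The failure probability is at most $T(1-\lambda)^N\le2^{-M}$. Each round multiplies the total weight by at most $1-4\gamma^2$. An example misclassified in at least half the rounds would end with weight at least $(1-4\gamma^2)^{T/2}$. This would force $1\le M(1-4\gamma^2)^{T/2}\le1/M$. So the majority is consistent with $S$.

If the weak learner is deterministic, the output is determined by the examples at $TV_0$ positions, which gives $M^{TV_0}$ maps. If it tosses coins, draw the coins of all $NT$ possible attempts in advance. A map then also names the accepted attempt in each round, which adds a factor $N^T$. In both cases the number of maps is $2^{O(K\log^2M)}$. $\square$

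Fact 1 follows in the same way as (b) above. On $M$ independent examples, **Fit** fails or has error more than $\varepsilon$ with probability at most $2^{-M}+2^s(1-\varepsilon)^{M-s}$. This is at most $\delta$ for the sample size stated there.

## 6 Lower Bound

We use the class of [B]. As in the lower bounds of [HLW94], we choose the target at random.

**Theorem 5.** *For every $V\ge1$ there are a class of VC-dimension $V$ and a distribution with the following property. For any learner that asks at most $d$ queries, even with randomized hypotheses and unlimited time, some target makes its error exceed $\eta=2^{-16d/V-6}$ with probability at least $\frac12$.*

**Proof.** Let $D$ be uniform on $\{1,\dots,V\}\times[0,1]$, and let $f_a(i,x)=[x>a_i]$ for $a\in[0,1]^V$. This class has VC-dimension $V$. Choose $a$ uniformly. The teacher answers each query by scanning fresh points from $D$ until the queried hypothesis errs. Given the coins and the labelled points scanned so far, $a$ is uniform in a box $J_1\times\dots\times J_V$. In particular, "YES" has probability zero.

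Call the next scanned point $(i,x)$ *open* if $x\in J_i$. The label of any other point is already determined. Given $i$ and that the point is open, $x$ is uniform in $J_i$. So the conditional probability $W$ that its label is 1 is uniform in $[0,1]$, and the hypothesis errs on it with probability at least $\mathbb E\min(W,1-W)=\frac14$. There are at most $d$ errors in all, so the expected number of open points is at most $4d$. By Markov's inequality, there are more than $16d$ with probability at most $\frac14$.

Now fix the stream of points and all coins. The run is a binary decision tree that branches only on labels of open points. Hence the runs with at most $16d$ open points produce at most $2^{16d}$ outputs. Since $\Pr_D[f_a\ne f_b]=\|a-b\|_1/V$, the targets on which a given output has error at most $\eta$ lie in an $\ell_1$-ball of radius $2\eta V$. Its volume is $(4\eta V)^V/V!\le(4e\eta)^V$. The probability of error at most $\eta$ is therefore at most
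$$\tfrac14+2^{16d}(4e\eta)^V=\tfrac14+(e/16)^V<\tfrac12 .$$
This holds on average over $a$, and hence for some $a$. $\square$

## 7 Open Problems

1. For constant $\gamma$, $\lambda$ and $\delta$, and small $\eta$, the worst-case number of queries lies between $\Omega(V_0\log(1/\eta))$ and $\tilde O(V_0\log^2(1/\eta))$. Which power of $\log(1/\eta)$ is correct?
2. Each refinement restarts from $\bar g$, whose error may be close to 1, and this accounts for one factor of $\log(1/\eta)$. Can a booster that uses the weak learner only as a black box avoid this cost?
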